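\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bn}{{\boldsymbol n}}
\newcommand{\bff}{\boldsymbol f}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bP}{\mathbf P}
\newcommand{\mC}{\mathbb C}
\newcommand{\mR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\Tin}{T_{\mathrm{in}}}
\newcommand{\Tex}{T_{\mathrm{ex}}}
\newcommand{\hT}{\widehat T}
\newcommand{\hTex}{\widehat T_{\mathrm{ex}}}
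\newcommand{\HD}{H_{\mathcal D}}
\newcommand{\GD}{\Gamma_{\mathcal D}}
\newcommand{\GN}{\Gamma_{\mathcal N}}
\newcommand{\GF}{\Gamma_{\mathcal F}}
\newcommand{\GR}{\Gamma_{\mathcal R}}
\newcommand{\Dbox}{D_{\mathrm{box}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\res}{res}

\title{Shape derivatives of every order for thermoelasticity with
nonsmooth material laws on Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a thermoelastic body with temperature-dependent material
parameters responds to changes of its shape. We prove that the state and
functionals of domain integral type are Fr\'echet differentiable on Lipschitz
domains in every dimension, with no regularity hypothesis on the state.
If the functional does not contain the temperature gradient, the heat capacity
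and the conductivity need only be H\"older continuous. For quadratic functionals
of this kind, thermal parameters of class $C^{m-1,\eta}$ with any $\eta>0$ give
$m$ shape derivatives, whereas the class $W^{m-1,\infty}$ does not. Analytic
laws and data give analytic dependence. We also derive an adjoint representation
of the shape derivative and correct its boundary form.
\end{abstract}

\section{Introduction}
A turbine blade is a three-dimensional body with edges and corners. It is
clamped on a part of its surface and may be heated abruptly. Its thermal
properties are often interpolated from tables and are then not smooth functions
of the temperature. To design such a part by a gradient method, one has to know
that the cost has a shape derivative under these circumstances.

We consider the model of Dambrine, Harbrecht, and Karnaev \cite{DHK}, in which a
quasilinear heat equation with Dirichlet and Robin conditions drives the
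quasi-static system of elasticity. Their main result \cite[Thm.~3.9]{DHK} gives
the first shape derivative of a domain integral, provided that the state has a
Lagrangian derivative. They verify this proviso for smooth planar domains, a
heat capacity of class $C^1$, and a conductivity of class $C^2$. Their argument
uses $H^2$-regularity of the temperature, which cannot be expected in general
where the boundary condition changes type. In three dimensions, they have to
assume that the temperature lies in $L^\infty(H^2)\cap W^{1,\infty}(L^2)$
\cite[Rem.~3.4]{DHK}. The subsequent article \cite{HK} builds on this theorem.

Theorem~\ref{th:main} below removes the proviso in every dimension. It allows
Lipschitz domains, H\"older continuous thermal parameters, and loads which jump
in time. It also yields derivatives of every order, under a condition on the
heat capacity which is optimal on the H\"older scale. The key point is to
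differentiate the temperature in the supremum norm, which is the norm that the
temperature-dependent stiffness calls for. The Kirchhoff transform moves the
nonlinearity under the time derivative. There we treat it, together with the
Jacobian of the deformation, in a space of functions that are H\"older
continuous in time and merely bounded in space.

Two further results are close to ours. Dalla Riva, Luzzini, Molinarolo, and
Musolino \cite{DLMM} prove smooth shape dependence for the constant-coefficient
heat equation with a nonlinear Robin condition on $C^{1,\alpha}$-domains.
Griepentrog and Recke \cite{GR} prove smooth parameter dependence for
quasilinear parabolic problems with nonsmooth data in any dimension. Both works
rest on the implicit function theorem and hence on differentiable
nonlinearities. For elliptic control problems, it is known that the solution map
can be differentiable although the conductivity is not \cite{CNR}.

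We fix the model and the hypotheses in Section~\ref{sec:problem}.
Section~\ref{sec:calculus} contains the linear estimates, the Lagrangian
derivatives, and the main theorems. In Section~\ref{sec:examples}, we prove the
optimality statement and apply our results to an uncertain external temperature.
Section~\ref{sec:conclusion} sums up.

\section{Problem formulation}\label{sec:problem}
The equations in this section are those of \cite{DHK}, except that the material
may be anisotropic.

\subsection{Notation}
Let $d\ge2$, let $\Dbox\subset\mR^d$ be an open ball, and let $D$ be a connected
Lipschitz domain with $\overline D\subset\Dbox$ and outer normal $\bn$. Its
boundary is the disjoint union of Borel sets $\GD$, $\GN$, $\GF$, and
$\GR:=\GN\cup\GF$. We suppose that $\GD$ is closed and nonempty, and that for
some $c_0>0$ its surface measure satisfies
\begin{equation}\label{eq:density}
|\GD\cap B_r(x)|\ge c_0r^{d-1}\qquad\text{for all }x\in\GD,\ 0<r\le1.
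\end{equation}
Every finite union of closed patches with Lipschitz rims qualifies. On
$V:=\{S\in H^1(D): S=0\text{ a.e. on }\GD\}$, the inequalities of Poincar\'e and
Korn hold.

With $[\nabla\bu]_{ij}=\partial_ju_i$ and
$\varepsilon(\bu)=(\nabla\bu+\nabla\bu^\top)/2$, the stress is
\[
\sigma(T,\bu):=\mC(T):\varepsilon(\bu)+(T-\Tin)\bB(T).
\]
The initial temperature $\Tin$ is constant and $\bB(T)$ is a symmetric matrix.
The tensor $\mC(T)$ has the minor and major symmetries and is positive definite
on symmetric matrices. The heat capacity $\rho$ and the conductivity $k$ are
functions on $\mR$ which lie between two positive constants. The heat transfer
coefficient $\beta>0$ is constant. The enthalpy and the Kirchhoff transform are
\[
e(T):=\int_{\Tin}^T\rho(s)\,ds,\qquad K(T):=\int_{\Tin}^Tk(s)\,ds.
\]

For $I:=(0,t_f)$ and $0<\alpha<1$, we set
\begin{gather*}
\HD:=L^2(I;V),\qquad W_f:=\{S\in\HD\cap H^1(I;L^2(D)):S(t_f)=0\},\\
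X^\alpha:=C^\alpha(\overline I;C(\overline D)),\qquad
Y^\alpha:=C^\alpha(\overline I;L^\infty(D)).
\end{gather*}
The last two spaces are Banach algebras. Their subspaces $X_0^\alpha$ and
$Y_0^\alpha$ of functions vanishing at $t=0$ are normed by the H\"older seminorm
$[\,\cdot\,]_\alpha$. The class $C^\omega$ consists of the real analytic maps.
We omit the measure in an integral when the domain of integration determines it.

\subsection{Governing equations}
The temperature satisfies $\rho(T)\partial_tT-\dv(k(T)\nabla T)=Q$ in
$I\times D$ and $k(T)\partial_\bn T+\beta T=\beta\Tex$ on $I\times\GR$. It
equals $\Tin$ on $\GD$ and at $t=0$. In weak form, we seek $T\in\Tin+\HD$ with
\begin{equation}\label{eq:heat}
\int_{I\times D}\big(k(T)\nabla T\cdot\nabla S-e(T)\partial_tS\big)
=\int_{I\times D}QS+\int_{I\times\GR}\beta(\Tex-T)S
\end{equation}
for all $S\in W_f$. The displacement $\bu\in\HD^d$ is then determined by
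\begin{equation}\label{eq:elast}
\int_{I\times D}\sigma(T,\bu):\varepsilon(\bv)
=\int_{I\times D}\bff\cdot\bv+\int_{I\times\GN}\bg\cdot\bv
\qquad\forall\,\bv\in\HD^d.
\end{equation}
Throughout, we fix $\bg\in L^2(I\times\GN)^d$, $d<q<\infty$, and $2<p<\infty$,
and we put $\nu:=\min\{1-d/q,\,1-2/p\}$. Our hypotheses of order $m\ge1$ and of
order $\omega$ are as follows.
\begin{description}
\item[$(A_m)$] We have $\rho,k\in C^{m-1,\eta}_{\rm loc}(\mR)$ for some
$\eta\in(0,1]$, the maps $\mC,\bB$ are of class $C^m$, and
\[
Q\in L^2(I;W^{m,q}(\Dbox)),\quad\Tex\in L^p(I;C^m(\overline{\Dbox})),\quad
\bff\in L^2(I;H^m(\Dbox))^d.
\]
\item[$(A_\omega)$] The maps $\rho,k,\mC,\bB$ are analytic, and
$Q\in L^2(I;\mathcal O)$, $\Tex\in L^p(I;\mathcal O)$,
$\bff\in L^2(I;\mathcal O)^d$. Here $\mathcal O$ is the space of bounded
holomorphic functions on a complex neighbourhood of $\overline{\Dbox}$.
\end{description}

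\subsection{Shape optimization problem}
In \cite{DHK}, both the objective and the constraint have the form
\[
F(D):=\int_{I\times D}f(T,\nabla T,\bu,\nabla\bu).
\]
We write $f=f(T,\xi)$, where $\xi$ collects the last three arguments, and impose
one of the following conditions.
\begin{description}
\item[$(F_1)$] The function $f$ is of class $C^1$, and
$|f|+|\partial_Tf|+|\partial_\xi f|^2\le C(1+|\xi|^2)$ holds locally uniformly
in $T$.
\item[$(F_m)$] For $m\ge2$ or $m=\omega$, the function $f$ is a polynomial of
degree at most two in $\xi$ whose coefficients are of class $C^m$ in $T$.
\end{description}
Under $(A_m)$, the compliance and the squared $L^2$-norm of the von Mises stress
satisfy $(F_m)$. Neither of them contains $\nabla T$.

\begin{remark}
Condition \eqref{eq:density} is stronger than the condition $|\GD|>0$ of
\cite{DHK}. It serves to make the temperature continuous. Moreover, the loads in
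\cite{DHK} are only declared to be square integrable, although their spatial
derivatives occur in the Lagrangian derivatives. We state this smoothness
explicitly, and we ask for $p>2$ and $q>d$ to make the temperature bounded.
\end{remark}

\section{Shape calculus}\label{sec:calculus}
We begin with linear problems in the supremum norm. From these we obtain the
Lagrangian derivatives of the state, and then the shape derivatives of $F$.

\subsection{Linear estimates}
For $x_0\in\overline D$, let $D_r:=D\cap B_r(x_0)$, let $V_r$ consist of the
functions in $V$ that vanish outside $D_r$, and put
\[
E(z,r):=r^{1-d/2}\|\nabla z\|_{L^2(D_r)},\qquad
H(z,r):=r^{-d/2}\|z\|_{L^2(D_r)}.
\]
All radii are below a threshold that depends only on $D$. Since $D$ is
Lipschitz, we have $|D_r|\ge cr^d$, and there is $L\ge1$ such that
\begin{equation}\label{eq:poincare}
H(z-\bar z,r/L)\le CE(z,r)\qquad\forall\,z\in V,
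\end{equation}
where $\bar z$ is the mean over $D_{r/L}$. If $B_{r/L}(x_0)$ meets $\GD$, then
\eqref{eq:density} allows us to replace $\bar z$ by zero.

The first lemma is of a known type, compare \cite{ER,DER,MR}. We derive it from
the interior theory in order to have it under our hypotheses.

\begin{lemma}\label{lem:holder}
\textup{(a)} Let $\kappa$ and $b$ be measurable with
$0<\kappa_1\le\kappa\le\kappa_2$ and $0\le b\le b_2$. The solution
$z\in\HD\cap H^1(I;V')$ of
\begin{equation}\label{eq:linear}
\partial_tz-\dv(\kappa\nabla z)=Q,\qquad
\kappa\partial_\bn z+bz=g\ \text{ on }\GR,\qquad z(0)=0
\end{equation}
satisfies
$\|z\|_{C^{\mu/2}(\overline I\times\overline D)}
\le C(\|Q\|_{L^2(I;L^q(D))}+\|g\|_{L^p(I;L^\infty(\GR))})$.
The constants $C$ and $\mu\in(0,\nu]$ depend only on
$\kappa_1,\kappa_2,b_2,p,q,t_f,c_0$, and the Lipschitz character of $D$.

\textup{(b)} There are $C_*,\mu_*>0$, independent of $x_0$ and $r$, with the
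following property. If $h\in V$ satisfies $\int_D\nabla h\cdot\nabla S=0$ for
all $S\in V_r$, then $E(h,\tau r)\le C_*\tau^{\mu_*}E(h,r)$ for $0<\tau\le1$.
\end{lemma}

\begin{proof}
{\it Step 1.} Let $z$ be a solution in the part of a fixed cylinder that lies
over $D$. Let $N$ be the sum of its $L^2$-norm and of the above norms of $Q$ and
$g$ there. We claim that a H\"older norm of $z$ on the cylinder of half the size
is at most $CN$. In the interior this is classical, so we work near $\partial D$.

We flatten the boundary by a map $(x',x_d)\mapsto(x',x_d-\phi(x'))$, which
preserves volume, and reflect $z$ evenly. Let $\varsigma$ be the surface measure
of the plane $\{y_d=0\}$ and $\Gamma$ the image of $\GD$. Away from $\Gamma$, we
get $\mathcal Pz=Q+2(g-bz)\varsigma$, where $\mathcal P$ is a uniformly
parabolic operator in divergence form. Test the original equation with
$\pm\varphi\min\{z^\pm/\epsilon,1\}$, where $\varphi\ge0$ need not vanish on
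$\GD$, and let $\epsilon\to0$. This gives
\[
\mathcal Pz^\pm\le|Q|+2|g|\varsigma\qquad\text{also across }\Gamma.
\]
Since $g\varsigma=\partial_d(g\mathbf 1_{\{y_d>0\}})$, $q>d$, and $p>2$, the
interior theory of \cite{AS} applies. It yields $|z|\le CN$ and, with $g-bz$ in
place of $g$, interior H\"older estimates away from $\Gamma$.

Fix $y_1\in\Gamma$ and a time $t_1$, and put
$\mathcal C_r:=(t_1-r^2,t_1)\times B_r(y_1)$. Let $\zeta\ge0$ solve
$\mathcal P\zeta=|Q|+2|g|\varsigma$ in $\mathcal C_{4r}$ with zero initial and
lateral values. The maximum principle of \cite{AS} and scaling give
$\zeta\le CNr^\nu$. Suppose that $M:=\sup_{\mathcal C_{4r}}z^+$ exceeds
$\sup\zeta$. Then $w:=(M-z^++\zeta)/M$ satisfies $\mathcal Pw\ge0$,
$0\le w\le2$, and $w\ge1$ on $\Gamma$.

Write $\langle\cdot\rangle$ for the mean over
$(t_1-3r^2,t_1-2r^2)\times B_r(y_1)$. Caccioppoli's inequality for $2-w$ gives
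$\langle r^2|\nabla w|^2\rangle\le C$. By \eqref{eq:density} and the trace
inequality for $w^2$,
\[
1\le C\langle w^2+rw|\nabla w|\rangle\le C\langle w\rangle^{1/2}.
\]
The weak Harnack inequality \cite{Tru} states that
$\langle w\rangle\le C\inf_{\mathcal C_r}w$. Therefore
\[
\sup_{\mathcal C_r}z^+\le(1-c)\sup_{\mathcal C_{4r}}z^++CNr^\nu
\]
with some $c\in(0,1)$. This is trivially true if $M\le\sup\zeta$, and the same
holds for $z^-$. Iteration gives
$|z(t,y)|\le CN\operatorname{dist}(y,\Gamma)^\mu$ for some $\mu>0$. Together
with the interior estimate on cylinders of radius
$\operatorname{dist}(y,\Gamma)/2$, this proves the claim.

{\it Step 2.} For (a), we extend $z$, $Q$, and $g$ by zero to $t<0$, bound the
$L^2$-norm of $z$ by the energy estimate, and cover
$\overline I\times\overline D$ by cylinders.

For (b), we may assume that $\tau\le1/(4L)$. We apply Step 1, rescaled to
$D_{r/L}$, to the stationary solution $h$ if $B_{r/L}(x_0)$ meets $\GD$, and to
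$h-\bar h$ otherwise. By \eqref{eq:poincare}, the oscillation of $h$ on
$D_{2\tau r}$ is at most $C\tau^{\mu_*}E(h,r)$. Caccioppoli's inequality for
$h-h(x_1)$ now gives (b). Here $x_1\in\overline D\cap B_{2\tau r}(x_0)$ is
chosen in $\GD$ whenever this is possible, in which case $h(x_1)=0$.
\end{proof}

Next, we perturb the coefficient matrix into the complex domain. The stability
of De Giorgi's estimate under such perturbations is an idea of Auscher
\cite{Aus}; see \cite{AT} for its use in proving analytic dependence on the
coefficients.

\begin{lemma}\label{lem:resolvent}
There is $\delta_*\in(0,1/4]$, depending only on $D$ and $\GD$, with the
following property. Let $\mathcal U$ be the set of complex matrix fields $\bA$
on $D$ with $\|\bA-\bI\|_\infty<\delta_*$, and let $j\in L^\infty(D)$ satisfy
$0<j_1\le j\le j_2$. If $\bA\in\mathcal U$, $|\arg\lambda|\le3\pi/4$, and
$|\lambda|\ge\lambda_0(D)$, then the problem
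\begin{equation}\label{eq:resolvent}
\int_D\big(\lambda jz\overline S+\bA\nabla z\cdot\nabla\overline S\big)
=\int_D(h+Q)\overline S+\int_{\GR}g\overline S\qquad\forall\,S\in V
\end{equation}
has a unique solution $z\in V$. It is continuous on $\overline D$, and with
$\ell:=|\lambda|^{-1/2}$,
\[
\|z\|_\infty\le CN,\qquad
N:=\ell^2\|h\|_{L^\infty(D)}+\ell^{2-d/q}\|Q\|_{L^q(D)}+\ell\|g\|_{L^\infty(\GR)}.
\]
The constant $C$ depends only on $D,\GD,q,j_1,j_2$.
\end{lemma}

\begin{proof}
{\it Step 1.} For $a,b\ge0$, we have
$|\lambda a+b|\ge\cos(3\pi/8)(|\lambda|a+b)$, and $\cos(3\pi/8)>1/3>\delta_*$.
Hence the Lax--Milgram lemma applies. Fix $x_0\in\overline D$, put
$\chi(x):=\exp(-\delta|x-x_0|/\ell)$, and test with $\chi^2z$. For small
$\delta>0$, the term containing $\nabla\chi$ is absorbed. Thus
$\mathcal E:=\|\chi\nabla z\|_{L^2(D)}+\ell^{-1}\|\chi z\|_{L^2(D)}$ satisfies
\[
c\,\mathcal E^2\le\|\chi(h+Q)\|_{L^2(D)}\|\chi z\|_{L^2(D)}
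+\|g\|_\infty\|\chi\|_{L^2(\partial D)}\|\chi z\|_{L^2(\partial D)}
\le CN\ell^{d/2-1}\mathcal E.
\]
We used H\"older's inequality, the bound
$\|\chi\|_{L^2(\partial D)}^2\le C\ell^{d-1}$, and the trace inequality
$\|\chi z\|_{L^2(\partial D)}\le C\ell^{1/2}\mathcal E$. Consequently,
\begin{equation}\label{eq:start}
E(z,\ell)+H(z,\ell)\le CN.
\end{equation}

{\it Step 2.} For $r\le\ell$, let $y$ be the orthogonal projection of $z$ onto
$V_r$ with respect to the Dirichlet integral. Since $y$ vanishes on $\GD$ and
outside $D_r$, the Sobolev, trace, and H\"older inequalities give
\[
\|y\|_{L^2(D)}\le Cr\|\nabla y\|_{L^2(D)},\qquad
\|y\|_{L^1(\partial D)}\le C\|\nabla y\|_{L^1(D)}\le Cr^{d/2}\|\nabla y\|_{L^2(D)}.
\]
Testing \eqref{eq:resolvent} with $y$ therefore yields
\[
E(y,r)\le\delta_*E(z,r)+C(r/\ell)^2H(z,r)+C(r/\ell)N.
\]
Lemma~\ref{lem:holder}(b) applies to the real and imaginary parts of $z-y$, and
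$E(z-y,r)\le E(z,r)$. Hence
\[
E(z,\tau r)\le C_*\tau^{\mu_*}E(z,r)+\tau^{1-d/2}E(y,r).
\]
We fix $\tau<1/L$ with $C_*\tau^{\mu_*}\le1/4$ and set
$\delta_*:=\tau^{d/2-1}/4$.

{\it Step 3.} Let $r_n:=\tau^n\epsilon\ell$ with $0<\epsilon\le1$. Write
$E_n:=E(z,r_n)$ and $H_n:=H(z,r_n)$, and let $z_n$ be the mean of $z$ over
$D_{r_n}$. By \eqref{eq:poincare}, we have
$H(z-z_n,r_n)+|z_{n+1}-z_n|\le CE_{n-1}$ for $n\ge1$. Also $|z_1|\le CH_0$.
With $\Sigma_n:=E_0+\dots+E_n$ and constants independent of $\epsilon$, we arrive at
\[
H_n\le C(H_0+\Sigma_n),\qquad
E_{n+1}\le\tfrac12E_n+C\tau^n(\epsilon^2H_n+N).
\]
Summation gives
$\Sigma_{n+1}\le E_0+\frac12\Sigma_n+C\epsilon^2(H_0+\Sigma_n)+CN$.
We fix $\epsilon$ with $C\epsilon^2\le1/4$. Then \eqref{eq:start} shows that
$\Sigma_n+H_n\le CN$ for all $n$. The recursion now implies that $E_n$ decays
geometrically, uniformly in $x_0$. The means $z_n$ are continuous functions of
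$x_0\in\overline D$, are bounded by $CN$, and converge uniformly. Their limit
equals $z$ almost everywhere.
\end{proof}

For real $\bA\in\mathcal U$, we turn to the evolution problem
\begin{equation}\label{eq:evolution}
\partial_t(jz-h)-\dv(\bA\nabla z)=Q,\qquad\bA\nabla z\cdot\bn=g\ \text{ on }\GR,
\end{equation}
with zero initial and Dirichlet values, and with data $(h,Q,g)$ in
\[
\mathcal D^\alpha:=Y_0^\alpha\times L^2(I;L^q(D))\times L^p(I;L^\infty(\GR)).
\]
We call $z\in L^2(I\times D)$ a \emph{generalized solution} if, for each
$\varphi\in C^\infty(\overline I)$ vanishing near $t_f$, the average
$z_\varphi:=\int_Iz\varphi\,dt$ lies in $V$ and
\begin{equation}\label{eq:generalized}
\int_D\bA\nabla z_\varphi\cdot\nabla S
=\int_{I\times D}\big((jz-h)\varphi'+Q\varphi\big)S+\int_{I\times\GR}g\varphi S
\qquad\forall\,S\in V.
\end{equation}
Thus only time averages of $z$ are required to have a gradient.

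\begin{lemma}\label{lem:evolution}
Let $0<\alpha\le\nu/2$. There is a holomorphic family of operators
$\cS_{j,\bA}:\mathcal D^\alpha\to X_0^\alpha$, $\bA\in\mathcal U$, such that for
real $\bA$ the function $\cS_{j,\bA}(h,Q,g)$ is the unique generalized solution
of \eqref{eq:evolution}. The norms are bounded uniformly in $\bA$ and in
$j_1\le j\le j_2$. The same bound holds when the solution and the data are
restricted to any interval $[0,t]\subset\overline I$.
\end{lemma}

\begin{proof}
{\it Step 1.} Write the solution of \eqref{eq:resolvent} as
$R_1(\lambda)h+R_2(\lambda)Q+R_3(\lambda)g$. These operators are holomorphic in
$(\lambda,\bA)$ when their values are taken in $V$, and locally bounded when
their values are taken in $C(\overline D)$. A locally bounded map into a Banach
space is holomorphic as soon as its compositions with a separating family of
functionals are \cite[Thm.~A.7]{ABHN}. Hence they are also holomorphic as
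operators into $C(\overline D)$. Put
\[
G_i(t):=\frac1{2\pi\mathrm i}\int\exp(\lambda t)R_i(\lambda)\,d\lambda,
\]
where we integrate upwards along the boundary of
$\{|\arg\lambda|<2\pi/3,\ |\lambda|>\lambda_0+1/t\}$. For $t\le t_f$,
Lemma~\ref{lem:resolvent} gives
\begin{equation}\label{eq:kernel}
\|G_i(t)\|+t\|G_i'(t)\|\le Ct^{-s_i},\qquad
(s_1,s_2,s_3)=\Big(0,\frac d{2q},\frac12\Big),
\end{equation}
in the norms of operators into $C(\overline D)$. With $*$ denoting convolution
over $(0,t)$, we define $\cS_{j,\bA}(h,Q,g):=z_1+G_2*Q+G_3*g$, where
\[
z_1(t):=\frac d{dt}(G_1*h)(t)=G_1(t)h(t)+\int_0^tG_1'(t-s)\big(h(s)-h(t)\big)\,ds.
\]

{\it Step 2.} We estimate $z_1$ by the classical computation behind maximal
H\"older regularity, see \cite[Sct.~4.3]{Lun}. For $0<t'<t$ and $\delta:=t-t'$,
\begin{align*}
z_1(t)-z_1(t')={}&\big(G_1(t)-G_1(t')\big)h(t')+G_1(\delta)\big(h(t)-h(t')\big)\\
&+\int_0^{t'}\big(G_1'(t-s)-G_1'(t'-s)\big)\big(h(s)-h(t')\big)\,ds\\
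&+\int_{t'}^tG_1'(t-s)\big(h(s)-h(t)\big)\,ds.
\end{align*}
The contour integral also gives $\|G_1''(t)\|\le Ct^{-2}$, and $h(0)=0$. Up to
the factor $C[h]_\alpha$, the four terms are therefore bounded by
\[
\min\{1,\delta/t'\}\,t'^\alpha,\qquad\delta^\alpha,\qquad
\int_0^\infty\min\{s^{-1},\delta s^{-2}\}s^\alpha\,ds,\qquad
\int_0^\delta s^{\alpha-1}\,ds.
\]
Each of these is at most $C\delta^\alpha$. Moreover,
$\|z_1(t)\|_\infty\le C[h]_\alpha t^\alpha$.

Let $r=2$ for $i=2$ and $r=p/(p-1)$ for $i=3$. By \eqref{eq:kernel} and
H\"older's inequality, the increment of the corresponding convolution is at most
the norm of its datum times
\[
C\big\|\min\{s^{-s_i},\delta s^{-1-s_i}\}\big\|_{L^r(0,\infty)}
=C\delta^{1/r-s_i}\le C\delta^{\nu/2}.
\]
This proves the bounds, also on $[0,t]$. For fixed data, $t$, and
$\phi\in L^2(D)$, the number $\int_D\phi\,\cS_{j,\bA}(h,Q,g)(t)$ is holomorphic
in $\bA$. The criterion from Step 1 gives holomorphy in the operator norm.

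{\it Step 3.} Let $\bA$ be real. By Duhamel's formula, $G_2*Q+G_3*g$ is the
energy solution of \eqref{eq:evolution} for the data $(0,Q,g)$, and $w:=G_1*h$
is the energy solution for $(0,h,0)$. Since $(z_1)_\varphi=-w_{\varphi'}$ and
$\partial_tw=z_1$, we obtain \eqref{eq:generalized}.

Finally, let $z$ be a generalized solution for zero data. Take
$\varphi(s)=\phi(t-s)$, where $\phi$ is a mollifier supported in $(0,\epsilon)$.
Then $\phi*z$ is smooth in time with values in $V$, vanishes at $t=0$, and
solves the homogeneous equation. The energy identity gives $\phi*z=0$, and
$\epsilon\to0$ gives $z=0$.
\end{proof}

The linearized heat equation has a time-dependent coefficient under the time
derivative. We handle it by freezing this coefficient in time.

\begin{lemma}\label{lem:inverse}
Let $0<\alpha\le\nu/2$ and let $\bA\in\mathcal U$ be real. Let $c\in Y^\alpha$
with $c\ge c_1>0$, and let $b\in C(\overline I;L^\infty(\GR))$. Then
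\[
\cL[\bA,c,b]z:=z-\cS_{1,\bA}\big((1-c)z,0,-bz\big)
\]
defines an isomorphism of $X_0^\alpha$. The norm of its inverse is bounded in
terms of $c_1$, $\|c\|_{Y^\alpha}$, and $\|b\|_\infty$, uniformly in $\bA$.
\end{lemma}

\begin{proof}
Let $\cL z=y$ and $\zeta:=z-y$. Then $\zeta$ satisfies \eqref{eq:generalized}
with $Q=0$, with $g=-b(\zeta+y)$, and with $c\zeta-(1-c)y$ in place of $jz-h$.
Take a smooth partition of unity on $\overline I$ whose members $\chi$ are
supported in intervals $[t_0,t_0+\delta]$ with $t_0\in\overline I$. We replace
$\varphi$ by $\chi\varphi$ and put $j:=c(t_0)$. Uniqueness in
Lemma~\ref{lem:evolution} gives
\[
\chi\zeta=\cS_{j,\bA}\Big((j-c)\chi\zeta+\chi(1-c)y,\
\chi'\big(c\zeta-(1-c)y\big),\ -\chi b(\zeta+y)\Big).
\]
Since $\chi\zeta$ vanishes at $t_0$, we have
$\|\chi\zeta\|_\infty\le\delta^\alpha[\chi\zeta]_\alpha$, and hence
\[
[(j-c)\chi\zeta]_\alpha\le2\delta^\alpha[c]_\alpha[\chi\zeta]_\alpha.
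\]
For small $\delta$, this term is absorbed. The argument is valid on every
interval $[0,t]$, so summation over the partition yields
\[
[\zeta]_{\alpha,[0,t]}\le C[y]_\alpha
+C\Big(\int_0^t\|\zeta(s)\|_\infty^p\,ds\Big)^{1/p}.
\]
The left-hand side controls $\|\zeta(t)\|_\infty$. Gronwall's lemma gives
$\|\zeta\|_\infty\le C[y]_\alpha$, and thus $[z]_\alpha\le C[\cL z]_\alpha$.
This estimate is uniform along the path $\cL[\bA,1-s+sc,sb]$, $0\le s\le1$,
which starts at the identity. The method of continuity completes the proof.
\end{proof}

\subsection{Lagrangian derivatives}
Let $\Theta$ be the space of fields $\bth\in W^{1,\infty}(\mR^d;\mR^d)$ that
vanish on $\GD\cup\GN$, and let $D_\bth:=(\Id+\bth)(D)$. Throughout, $\Theta_0$
is a sufficiently small ball around zero in $\Theta$. A map that is close to the
identity in the Lipschitz norm takes a Lipschitz graph to a Lipschitz graph with
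nearly the same constant. Hence Lemma~\ref{lem:holder}(a) holds on $D_\bth$ with
constants independent of $\bth\in\Theta_0$.

A hat denotes composition with $\Id+\bth$. In particular, $\hT(\bth)$ and
$\widehat\bu(\bth)$ are the transported states of $D_\bth$. Their derivatives at
zero in the direction $\bth$ are the Lagrangian derivatives $\dot T$ and
$\dot\bu$. We put
\[
J:=\det(\bI+\nabla\bth),\qquad\bP:=(\bI+\nabla\bth)^{-1},\qquad\bA:=J\bP\bP^\top.
\]
With an orthonormal tangent frame $(\tau_i)$, the surface Jacobian is
\[
a:=\det\big[(\tau_i+\partial_{\tau_i}\bth)\cdot(\tau_l+\partial_{\tau_l}\bth)\big]_{i,l}^{1/2}.
\]
These four quantities depend analytically on $\bth$ with values in $L^\infty$.
Their derivatives at zero are $\dv\bth$, $-\nabla\bth$,
$\bA':=(\dv\bth)\bI-\nabla\bth-\nabla\bth^\top$, and the tangential divergence
$\dv_\tau\bth$. The transported problem depends on $\bth$ only through
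\[
\pi(\bth):=(\nabla\bth,a,\widehat Q,\hTex,\widehat\bff),
\]
which we regard as an element of
\[
L^\infty(D)^{d\times d}\times L^\infty(\partial D)\times L^2(I;L^q(D))
\times L^p(I;C(\partial D))\times L^2(I\times D)^d.
\]
Under $(A_m)$, the map $\pi$ is of class $C^m$. This standard fact follows from
Taylor's formula, because the $m$-th derivatives of the data, composed with
$\Id+\bth$, depend continuously on $\bth$ in these norms; compare
\cite[Chpt.~5]{HP}. For $m=\omega$, one uses Cauchy's estimates.

Superposition operators are differentiable on H\"older spaces if one gives up a
part of the exponent.

\begin{lemma}\label{lem:superposition}
If $\phi\in C^{n,\eta}_{\rm loc}(\mR)$ with $n\ge0$, and $0<\alpha'<\eta\alpha$,
then $v\mapsto\phi(v)$ is of class $C^n$ from $X^\alpha$ to $X^{\alpha'}$. If
$\phi$ is analytic, this map is analytic from $X^\alpha$ to itself.
\end{lemma}

\begin{proof}
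For $n=0$, the map is continuous in the supremum norm and takes bounded sets to
bounded sets of $X^{\eta\alpha}$. Interpolation gives continuity into
$X^{\alpha'}$. For $n\ge1$, the identity
$\phi(v+z)-\phi(v)=z\int_0^1\phi'(v+sz)\,ds$ shows that the derivative is
multiplication by $\phi'(v)$, and we conclude by induction. If $\phi$ is
analytic, Cauchy's estimates on the range of $v$ give
$\|\phi^{(n)}(v)\|_{X^\alpha}\le C^{n+1}n!$. Thus the Taylor series converges in
the algebra $X^\alpha$.
\end{proof}

We can now differentiate the temperature.

\begin{lemma}\label{lem:temp}
Assume $(A_m)$, where $m\ge1$ or $m=\omega$. For each $\bth\in\Theta_0$, problem
\eqref{eq:heat} has a unique solution on $D_\bth$. The map $\bth\mapsto\hT(\bth)$
is of class $C^m$ from $\Theta_0$ to $X^\alpha$ for some $\alpha\in(0,\nu/2]$.
If $\rho,k\in C^m$, it is also of class $C^m$ into $\Tin+\HD$.
\end{lemma}

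\begin{proof}
We treat in turn existence, the first derivative, the higher derivatives, and
the gradient.

{\it Step 1.} In terms of $z=e(T)$, problem \eqref{eq:heat} is \eqref{eq:linear}
with
\[
\kappa=\frac{k(T)}{\rho(T)},\qquad b=\beta\,\frac{T-\Tin}{e(T)},\qquad
g=\beta(\Tex-\Tin),
\]
where $b=\beta/\rho(\Tin)$ at $T=\Tin$. Both $\kappa$ and $b$ are continuous
functions of $z$ that lie between positive constants. Evaluate them at a given
$\tilde z\in C(\overline I\times\overline{D_\bth})$ and solve the linear problem.
By Lemma~\ref{lem:holder}(a), the map $\tilde z\mapsto z$ has relatively compact
range. By the energy estimate and this compactness, it is continuous. Schauder's
theorem provides a solution. The same lemma shows that, for all solutions and
all $\bth\in\Theta_0$, the functions
\[
v_\bth:=K(\hT(\bth))
\]
lie in one bounded subset of $X_0^{\alpha_0}$, where $\alpha_0:=\mu/2$.

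{\it Step 2.} Let $m$ be finite. The functions $\gamma:=K^{-1}$ and
$\psi:=e\circ\gamma$ satisfy $\gamma'=(1/k)\circ\gamma$ and
$\psi'=(\rho/k)\circ\gamma$. Hence they belong to $C^{m,\eta}_{\rm loc}(\mR)$.
A change of variables in \eqref{eq:heat} gives, for all $S\in W_f$,
\begin{equation}\label{eq:transported}
\int_{I\times D}\big(\bA\nabla v_\bth\cdot\nabla S-J\psi(v_\bth)\partial_tS\big)
=\int_{I\times D}J\widehat QS+\int_{I\times\GR}\beta a\big(\hTex-\gamma(v_\bth)\big)S.
\end{equation}
By Lemma~\ref{lem:evolution}, this implies $\Phi(\pi(\bth),v_\bth)=0$, where
\[
\Phi(\pi,v):=v-\cS_{1,\bA}\Big(v-J\psi(v),\ J\widehat Q,\
\beta a\big(\hTex-\gamma(v)\big)\Big).
\]
For each $\alpha\le\nu/2$, this expression is an affine function of
$(v,\psi(v),\gamma(v))\in X_0^\alpha\times X_0^\alpha\times X^\alpha$ whose
coefficients are analytic in $\pi$. Furthermore,
\begin{equation}\label{eq:difference}
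\Phi(\pi,\tilde v)-\Phi(\pi,v)=\cL[\bA,c,b](\tilde v-v),
\end{equation}
where
\[
c=J\int_0^1\psi'\big(v+s(\tilde v-v)\big)\,ds,\qquad
b=\beta a\int_0^1\gamma'\big(v+s(\tilde v-v)\big)\,ds.
\]
Set $\alpha_{n+1}:=\eta\alpha_n/2$ for $n\ge0$. If $v$ and $\tilde v$ lie in the
bounded set from Step 1, then $c$ is bounded in $Y^{\alpha_1}$ and bounded away
from zero. By Lemma~\ref{lem:inverse}, the operator in \eqref{eq:difference} has
a uniformly bounded inverse on $X_0^{\alpha_1}$. This proves uniqueness. With
$v=v_\bth$ and $\tilde v=v_{\tilde\bth}$, it also gives
\begin{equation}\label{eq:increment}
v_{\tilde\bth}-v_\bth=-\cL[\bA,c,b]^{-1}
\big(\Phi(\pi(\tilde\bth),v_{\tilde\bth})-\Phi(\pi(\bth),v_{\tilde\bth})\big).
\end{equation}

Let $\tilde\bth\to\bth$. By \eqref{eq:increment}, $v_{\tilde\bth}\to v_\bth$ in
$X^{\alpha_1}$, and by interpolation also in $X^{3\alpha_0/4}$.
Lemma~\ref{lem:superposition} with $n=0$ shows that $c\to J\psi'(v_\bth)$ in
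$Y^{\alpha_1}$ and $b\to\beta a\gamma'(v_\bth)$ uniformly. It also shows that
$\psi(v_{\tilde\bth})$ and $\gamma(v_{\tilde\bth})$ converge in $X^{\alpha_1}$.
Hence the inverse in \eqref{eq:increment} converges in the operator norm, and
the last factor equals
$\partial_\pi\Phi(\pi(\bth),v_\bth)\pi'(\bth)(\tilde\bth-\bth)+o(\|\tilde\bth-\bth\|)$.
Thus $\bth\mapsto v_\bth$ is Fr\'echet differentiable into $X_0^{\alpha_1}$, with
\begin{equation}\label{eq:derivative}
\partial_\bth v_\bth=-\cL\big[\bA,J\psi'(v_\bth),\beta a\gamma'(v_\bth)\big]^{-1}
\partial_\pi\Phi(\pi(\bth),v_\bth)\,\pi'(\bth).
\end{equation}
The same convergences show that this derivative is continuous.

{\it Step 3.} Suppose that $\bth\mapsto v_\bth$ is of class $C^n$ into
$X^{\alpha_n}$, where $1\le n<m$. The functions $\psi,\gamma,\psi',\gamma'$
belong to $C^{n,\eta}_{\rm loc}$. By Lemma~\ref{lem:superposition}, their
compositions with $v_\bth$ are of class $C^n$ into $X^{\alpha_{n+1}}$. Since
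operator inversion is analytic, the right-hand side of \eqref{eq:derivative} is
of class $C^n$ as an operator from $\Theta$ to $X^{\alpha_{n+1}}$. Therefore
$v_\bth$ is of class $C^{n+1}$ into $X^{\alpha_{n+1}}$. By induction and one
more use of Lemma~\ref{lem:superposition}, $\hT=\gamma(v_\bth)$ is of class
$C^m$ into $X^{\alpha_{m+1}}$.

If $\rho$ and $k$ are analytic, then $\Phi$ is analytic in $(\pi,v)$ for
$v\in X_0^{\alpha_0}$, and $\partial_v\Phi$ is invertible by
Lemma~\ref{lem:inverse}. Near each zero of $\Phi$, the implicit function theorem
gives an analytic branch of zeros $\pi\mapsto v(\pi)$. As $\Phi(\pi,\cdot)$ is
injective by \eqref{eq:difference}, we have $v_\bth=v(\pi(\bth))$. This settles
the case $m=\omega$.

{\it Step 4.} Let $\rho,k\in C^m$. By Step 3, the matrix
$\mathbf M:=(k/\rho)(\hT)\bA$ is of class $C^m$ in $\bth$ with values in
$L^\infty(I\times D)^{d\times d}$. The right-hand side $\mathcal R$ of
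\eqref{eq:transported} is of class $C^m$ with values in $L^2(I;V')$. We extend
$\mathbf M$ by $\bI$ and $\mathcal R$ by zero to all times. On
$\mathcal V:=H^{1/2}(\mR;L^2(D))\cap L^2(\mR;V)$, consider the form
\[
\langle J\partial_tz,S\rangle+\int_{\mR\times D}\mathbf M\nabla z\cdot\nabla S.
\]
It is bounded, and it depends linearly and continuously on
$(J,\mathbf M)\in L^\infty\times L^\infty$.

We use Kaplan's device \cite{Kap}. Let $\mathsf H$ be the Hilbert transform in
time, with the sign for which $\partial_t=\mathsf H|\partial_t|$. Since $J$ does
not depend on time, the value of the form at $S=z+\delta\mathsf Hz$ is at least
\[
\delta\big\|J^{1/2}|\partial_t|^{1/2}z\big\|_{L^2}^2+(c-C\delta)\|\nabla z\|_{L^2}^2.
\]
For small $\delta>0$, the Lax--Milgram lemma shows that the form induces an
isomorphism $\mathcal V\to\mathcal V'$. Hence the solution $z\in\mathcal V$ for
the right-hand side $\mathcal R$ is of class $C^m$ in $\bth$.

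Since $J\partial_tz\in L^2(\mR;V')$, the energy identity holds. Thus
$\int_DJz(t)^2$ is integrable and nonincreasing on $(-\infty,0]$, so it vanishes
there. By the uniqueness of energy solutions, $z=e(\hT)$ on $I$. The claim
follows from $\nabla\hT=\nabla z/\rho(\hT)$.
\end{proof}

Because the temperature is differentiable in the supremum norm, the displacement
needs no regularity theory.

\begin{lemma}\label{lem:disp}
Under $(A_m)$, problem \eqref{eq:elast} has a unique solution on $D_\bth$, and
$\bth\mapsto\widehat\bu(\bth)$ is of class $C^m$ from $\Theta_0$ to $\HD^d$.
\end{lemma}

\begin{proof}
The transported problem reads
\begin{equation}\label{eq:transported_elast}
\begin{aligned}
\int_{I\times D}J\Big(\mC(\hT):(\nabla\widehat\bu\,\bP)&+(\hT-\Tin)\bB(\hT)\Big):(\nabla\bv\,\bP)\\
&=\int_{I\times D}J\widehat\bff\cdot\bv+\int_{I\times\GN}\bg\cdot\bv
\qquad\forall\,\bv\in\HD^d.
\end{aligned}
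\end{equation}
Superposition with a function of class $C^m$ is of class $C^m$ on
$C(\overline I\times\overline D)$. By Lemma~\ref{lem:temp}, the operator
$\HD^d\to(\HD^d)'$ and the load in \eqref{eq:transported_elast} are therefore of
class $C^m$ in $\bth$. The operator is invertible by Korn's inequality on
$D_\bth$ and the boundedness of $\hT$. Since inversion is analytic, the claim
follows.
\end{proof}

\subsection{Shape derivative}
The preceding lemmas lead to our main result.

\begin{theorem}\label{th:main}
Let $D\subset\mR^d$, $d\ge2$, be a bounded Lipschitz domain satisfying
\eqref{eq:density}. Let $m\ge1$ or $m=\omega$, and assume $(A_m)$ and $(F_m)$.
If $f$ depends on $\nabla T$, assume in addition that $\rho,k\in C^m$. Then
\[
\bth\mapsto\big(\hT(\bth),\widehat\bu(\bth),F(D_\bth)\big)
\in C(\overline I\times\overline D)\times\HD^d\times\mR
\]
is of class $C^m$ in the sense of Fr\'echet on a neighbourhood of zero in $\Theta$.
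\end{theorem}

\begin{proof}
The first two components are covered by Lemmas~\ref{lem:temp} and
\ref{lem:disp}. For the third, we write
\begin{equation}\label{eq:functional}
F(D_\bth)=\int_{I\times D}Jf(\hT,\xi),\qquad
\xi=(\bP^\top\nabla\hT,\widehat\bu,\nabla\widehat\bu\,\bP).
\end{equation}
By the same lemmas, those components of $\xi$ on which $f$ depends are of class
$C^m$ with values in $L^2(I\times D)$. It remains to see that the integral is of
class $C^m$ in $(J,\hT,\xi)\in L^\infty\times C\times L^2$. For $m\ge2$ and
$m=\omega$, it is a continuous polynomial in $J$, $\xi$, and the coefficients of
$f$ evaluated at $\hT$. For $m=1$, condition $(F_1)$ and dominated convergence
show that $f$ and $\partial_Tf$ are continuous from $C\times L^2$ to $L^1$, and
that $\partial_\xi f$ is continuous from $C\times L^2$ to $L^2$. The mean value
formula then gives continuous Fr\'echet differentiability.
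\end{proof}

We now express the first derivative by adjoint states. From here on, $f$,
$\sigma$, $\rho$, $k$, $\mC$, and their derivatives are evaluated at the state
of $D$. Let $\bw\in\HD^d$ be the solution of
\begin{equation}\label{eq:adjoint_disp}
\int_{I\times D}\mC:\varepsilon(\bw):\varepsilon(\bv)
=\int_{I\times D}\big(\partial_{\bu}f\cdot\bv+\partial_{\nabla\bu}f:\nabla\bv\big)
\qquad\forall\,\bv\in\HD^d,
\end{equation}
and put $\Psi:=\partial_Tf-\partial_T\sigma:\varepsilon(\bw)\in L^1(I\times D)$.
Suppose that $\rho,k\in C^1$, and take $\alpha$ from Lemma~\ref{lem:temp}. For
$Z\in\HD\cap Y_0^\alpha$ and $R\in W_f$, we define
\begin{align*}
\Lambda(Z)&:=\int_{I\times D}\big(\Psi Z+\partial_{\nabla T}f\cdot\nabla Z\big),\\
\mathcal B(Z,R)&:=\int_{I\times D}\big(\nabla(kZ)\cdot\nabla R-\rho Z\partial_tR\big)
+\int_{I\times\GR}\beta ZR.
\end{align*}
The equation $\mathcal B(\cdot,R)=\Lambda$ is the weak form of
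\begin{equation}\label{eq:adjoint_temp}
\left\{\begin{aligned}
-\rho\,\partial_tR-\dv(k\nabla R)+k'\nabla T\cdot\nabla R
&=\Psi-\dv(\partial_{\nabla T}f)&&\text{in }I\times D,\\
k\,\partial_\bn R+\beta R&=\partial_{\nabla T}f\cdot\bn&&\text{on }I\times\GR.
\end{aligned}\right.
\end{equation}
As $\Psi$ is only integrable, we cannot count on a solution in $W_f$. We
therefore work with the residual
\[
\res(R):=\sup_{Z\in\mathcal K}\big(\Lambda(Z)-\mathcal B(Z,R)\big),\qquad
\mathcal K:=\{Z\in\HD\cap Y_0^\alpha:\|Z\|_{\HD}\le1,\ [Z]_\alpha\le1\}.
\]
The mechanical and the thermal part of the derivative are
\begin{align*}
\mathcal M(\bth):={}&\int_{I\times D}\Big(
\big(f-\sigma:\varepsilon(\bw)+\bff\cdot\bw\big)\dv\bth
+(\nabla\bff\,\bth)\cdot\bw-\partial_{\nabla T}f\cdot(\nabla\bth^\top\nabla T)\\
&\qquad\quad+\big(\mC:\varepsilon(\bw)-\partial_{\nabla\bu}f\big):(\nabla\bu\nabla\bth)
+\sigma:(\nabla\bw\nabla\bth)\Big),\\
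\mathcal N(\bth,R):={}&\int_{I\times D}\Big(e(T)\,\partial_tR\,\dv\bth
-k\bA'\nabla T\cdot\nabla R+\dv(Q\bth)R\Big)\\
&+\int_{I\times\GR}\beta\big((\Tex-T)\dv_\tau\bth+\nabla\Tex\cdot\bth\big)R.
\end{align*}

\begin{theorem}\label{th:formula}
Assume $(A_1)$, $(F_1)$, and $\rho,k\in C^1$.

\textup{(a)} We have $\inf_{R\in W_f}\res(R)=0$, and there is a constant $C$
such that
\begin{equation}\label{eq:volume}
\big|F'(D)\langle\bth\rangle-\mathcal M(\bth)-\mathcal N(\bth,R)\big|
\le C\res(R)\,\|\bth\|_{W^{1,\infty}}\qquad\forall\,\bth\in\Theta,\ R\in W_f.
\end{equation}
Thus $\mathcal M+\mathcal N(\cdot,R_n)\to F'(D)$ in $\Theta'$ whenever
$\res(R_n)\to0$.

\textup{(b)} Let $U$ be an open set such that $U\cap\partial D\subset\GF$ is of
class $C^2$, and put $\mathcal H:=\dv_\tau\bn$. Suppose that $R\in W_f$ solves
\eqref{eq:adjoint_temp}, that $T,R,\bu,\bw$ are of class $L^2(I;H^2(D\cap U))$,
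and that $\partial_tT\in L^2(I;H^1(D\cap U))$. If $\bth\in\Theta$ has compact
support in $U$, then
\begin{equation}\label{eq:boundary}
\begin{aligned}
F'(D)\langle\bth\rangle=\int_{I\times\GF}\Big(&f-\sigma:\varepsilon(\bw)+\bff\cdot\bw
-\rho\,\partial_tT\,R-k\nabla T\cdot\nabla R+QR\\
&+\beta\Big(\mathcal H-\frac{2\beta}k\Big)(\Tex-T)R+\beta R\,\partial_\bn\Tex\\
&+\frac\beta k(\Tex-T)\,\partial_{\nabla T}f\cdot\bn\Big)\,\bth\cdot\bn.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
The first two steps prove (a), and the third proves (b).

{\it Step 1.} We differentiate \eqref{eq:functional} and
\eqref{eq:transported_elast} at zero, the latter with $\bv=\bw$. This gives
\begin{align*}
F'(D)\langle\bth\rangle=\int_{I\times D}\Big(&f\dv\bth+\partial_Tf\,\dot T
+\partial_{\nabla T}f\cdot(\nabla\dot T-\nabla\bth^\top\nabla T)\\
&+\partial_{\bu}f\cdot\dot\bu
+\partial_{\nabla\bu}f:(\nabla\dot\bu-\nabla\bu\nabla\bth)\Big),\\
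0=\int_{I\times D}\Big(&\big(\sigma\dv\bth+\dot T\,\partial_T\sigma
+\mC:(\nabla\dot\bu-\nabla\bu\nabla\bth)\big):\varepsilon(\bw)\\
&-\sigma:(\nabla\bw\nabla\bth)-(\bff\dv\bth+\nabla\bff\,\bth)\cdot\bw\Big).
\end{align*}
We subtract the second identity from the first and use \eqref{eq:adjoint_disp}
with $\bv=\dot\bu$. The result is
$F'(D)\langle\bth\rangle=\mathcal M(\bth)+\Lambda(\dot T)$. Next, the derivative
of $v_\bth$ at zero is $k\dot T$, so differentiation of \eqref{eq:transported}
gives $\mathcal B(\dot T,R)=\mathcal N(\bth,R)$ for all $R\in W_f$. Hence the
left-hand side of \eqref{eq:volume} equals
$|\Lambda(\dot T)-\mathcal B(\dot T,R)|$. By Lemma~\ref{lem:temp}, we have
$\pm\dot T\in C\|\bth\|_{W^{1,\infty}}\mathcal K$, which proves \eqref{eq:volume}.

{\it Step 2.} Suppose that $Z\in\mathcal K$ and $\mathcal B(Z,R)=0$ for all
$R\in W_f$. Put $z:=kZ$, $c:=\rho/k$, and $b:=\beta/k$. Then
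$z\in\HD\cap Y_0^\alpha$. Its trace lies in $C(\overline I;L^\infty(\GR))$,
because taking traces does not increase the supremum norm. By
Lemma~\ref{lem:evolution}, $z=\cS_{1,\bI}((1-c)z,0,-bz)$. In particular,
$z\in X_0^\alpha$, and Lemma~\ref{lem:inverse} gives $Z=0$.

The set $\mathcal K$ is convex, bounded, and closed in $\HD$, hence weakly
compact. On $\mathcal K$, weak convergence in $\HD$ implies weak-$*$ convergence
in $L^\infty(I\times D)$. Thus $\Lambda$ and $\mathcal B(\cdot,R)$ are weakly
continuous on $\mathcal K$. For a function that is affine and continuous in each
of two variables, the minimax theorem \cite{Sion} allows us to interchange a
maximum over a compact convex set with an infimum over a convex set. Therefore
\[
\inf_{R\in W_f}\res(R)=\max_{Z\in\mathcal K}\,\inf_{R\in W_f}
\big(\Lambda(Z)-\mathcal B(Z,R)\big)=0,
\]
since the inner infimum is $-\infty$ for every $Z\ne0$.

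{\it Step 3.} In the situation of (b), part (a) gives
$F'(D)=\mathcal M+\mathcal N(\cdot,R)$. For fields supported in $U$, an
integration by parts in time replaces $e(T)\partial_tR$ by
$-\rho\,\partial_tT\,R$. Let
$\chi_\epsilon:=(1-\operatorname{dist}(\cdot,\partial D)/\epsilon)^+$. The field
$(1-\chi_\epsilon)\bth$ vanishes on $\partial D$, so its small multiples do not
change the domain. Hence
$F'(D)\langle\bth\rangle=F'(D)\langle\chi_\epsilon\bth\rangle$.

Let $\epsilon\to0$. By the assumed regularity and $(F_1)$, the coefficients of
$\nabla\bth$ in the volume integrals have traces on the surfaces parallel to
$\partial D$, and these traces depend continuously on the distance in the
$L^1$-norm. The volume integrals thus tend to boundary integrals in which
$\nabla\bth$ is replaced by $\bth\otimes\bn$. The volume terms without a
derivative of $\bth$ disappear. The same cutoff, applied to the test functions
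of the state and adjoint equations, shows that on $I\times(U\cap\partial D)$
\begin{gather*}
\sigma\bn=0,\qquad(\mC:\varepsilon(\bw)-\partial_{\nabla\bu}f)\bn=0,\\
k\,\partial_\bn T=\beta(\Tex-T),\qquad
k\,\partial_\bn R=\partial_{\nabla T}f\cdot\bn-\beta R.
\end{gather*}
Let $G$ be the sum of the six terms in the first line of \eqref{eq:boundary},
and let $\phi:=\beta(\Tex-T)R$. We obtain
\begin{align*}
F'(D)\langle\bth\rangle
&=\int_{I\times\GF}\Big(G\,\bth\cdot\bn
+(k\,\partial_\bn R-\partial_{\nabla T}f\cdot\bn)\nabla T\cdot\bth
+k\,\partial_\bn T\,\nabla R\cdot\bth\\
&\hspace{22mm}+\beta R\,\nabla\Tex\cdot\bth+\phi\dv_\tau\bth\Big)\\
&=\int_{I\times\GF}\big(G\,\bth\cdot\bn+\nabla\phi\cdot\bth+\phi\dv_\tau\bth\big)
=\int_{I\times\GF}(G+\partial_\bn\phi+\mathcal H\phi)\,\bth\cdot\bn,
\end{align*}
where the last equality is the tangential divergence theorem. Inserting the two
Robin conditions into $\partial_\bn\phi$ gives \eqref{eq:boundary}.
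\end{proof}

\begin{remark}
Regularity of the state is assumed only in part (b), in order to give a meaning
to the traces. Formula \eqref{eq:boundary} differs from that of
\cite[Thm.~3.9]{DHK} by the factor two in $2\beta/k$ and by the last two terms.
The adjoint problem stated there also has an extra term
$\rho'\partial_tT\,R$ and lacks the term $\beta R$ on $\GN$. For the von Mises
functional, \eqref{eq:adjoint_temp} agrees with the adjoint problem in
\cite[Prop.~3.4]{HK}, where the boundary formula of \cite{DHK} is retained.
Remark~\ref{rem:test} shows that a correction is needed.
\end{remark}

\section{Examples}\label{sec:examples}
Two examples complement the theory. The first shows that the condition on the
heat capacity cannot be lowered on the H\"older scale. The second concerns shape
optimization under uncertainty.

\subsection{A spherical shell}
Let $D=\{1<|x|<2\}$, let $\GD$ be the inner sphere, and let $\GN$ be a small cap
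of the outer sphere. We take constant $\mC$ and $\bB$, and
\[
k=1,\quad\Tin=0,\quad Q=0,\quad\bff=\bg=0,\quad
\Tex=t(|x|^2-4),\quad F(D)=\int_{I\times D}T.
\]
Let $\bth(x)=\chi(x)x$, where $0\le\chi\in C_c^\infty(\mR^d)$ vanishes near
$\GD\cup\GN$ but not identically on $\GF$.

\begin{proposition}\label{prop:sharp}
For each integer $m\ge1$, there is a heat capacity
$\rho\in W^{m-1,\infty}(\mR)$, lying between positive constants, such that
\eqref{eq:heat} is uniquely solvable on $D_{\epsilon\bth}$ for small
$|\epsilon|$, but $\epsilon\mapsto F(D_{\epsilon\bth})$ is not $m$ times
differentiable at zero.
\end{proposition}

\begin{proof}
Let $\rho_-:=1$. Let $\rho_+$ be smooth, positive, constant outside a compact
set, and equal to $1+T^{m-1}$ near zero. We put $\rho:=\rho_-$ for $T\le0$ and
$\rho:=\rho_+$ for $T>0$. If $T_1$ and $T_2$ are two solutions for $\rho$, we
test their difference with $S(t)=\int_t^{t_f}(T_1-T_2)$. This gives
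$\int(e(T_1)-e(T_2))(T_1-T_2)\le0$, so $T_1=T_2$.

Let $T_\pm$ be the transported temperatures on $D_{\epsilon\bth}$ for the
capacities $\rho_\pm$, and let $F_\pm(\epsilon)$ be the corresponding values of
the functional. By Theorem~\ref{th:main}, they are of class $C^m$ in $\epsilon$.
On $\GR$, we have $\hTex=4t\epsilon\chi(2+\epsilon\chi)$. The maximum principle
gives $\epsilon T_\pm\ge0$. Hence $T_\pm$ is the solution for $\rho$ when
$\pm\epsilon\ge0$, and then $F(D_{\epsilon\bth})=F_\pm(\epsilon)$.

We have $T_+=\epsilon Z+o(\epsilon)$ uniformly, where $Z\ge0$. Moreover $Z\ne0$,
since $Z$ solves a linear heat equation with the Robin datum $8\beta t\chi$. For
small $\epsilon$, the enthalpy of $T_+$ is $T_++T_+^m/m$. Integrating
\eqref{eq:transported} in time, we see that $w(t):=\int_0^t(T_--T_+)$ solves
\[
J\partial_tw-\dv(\bA\nabla w)=JT_+^m/m,\qquad
\bA\nabla w\cdot\bn+\beta aw=0\ \text{ on }\GR,
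\]
with zero initial and Dirichlet values. As $\epsilon\to0$, the functions
$\epsilon^{-m}w$ converge in $C(\overline I;L^2(D))$ to the solution $w_0\ge0$ of
$\partial_tw_0-\Delta w_0=Z^m/m$ with homogeneous initial and boundary
conditions. Testing with the positive first eigenfunction of the
Dirichlet--Robin Laplacian shows that $w_0(t_f)\ne0$. Therefore
\[
F_-(\epsilon)-F_+(\epsilon)=\int_DJw(t_f)=c\,\epsilon^m+o(\epsilon^m),\qquad c>0.
\]
It follows that
$F(D_{\epsilon\bth})=F_-(\epsilon)-c\max\{\epsilon,0\}^m+o(\epsilon^m)$, which
has no Taylor expansion of order $m$ at zero.
\end{proof}

\begin{remark}\label{rem:test}
For $\rho=1$, the same computation gives
$F'(D)\langle\bth\rangle=\int_{I\times D}\dot T>0$. On the other hand, $T$, $f$,
and $\bw$ vanish in $D$, and $\Tex$ vanishes on $\GR$. Hence the boundary formula
of \cite[Thm.~3.9]{DHK} returns zero. In this example, the whole derivative comes
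from the term $\beta R\,\partial_\bn\Tex$ in \eqref{eq:boundary}.
\end{remark}

\subsection{Uncertain external temperature}
Harbrecht and Karnaev consider external temperatures that depend affinely on
many parameters. They state as a hypothesis that the von Mises functional and
its shape derivative are analytic in these parameters, with bounds independent
of their number \cite[Eq.~(4.9)]{HK}. We prove a version of this hypothesis. Our
weights are norms in $\mathcal T:=L^p(I;C^1(\overline{\Dbox}))$ and have to be
summable, whereas theirs are norms in $L^2(I\times\GR)$.

\begin{proposition}
Assume $(A_1)$ and $(F_\omega)$, and let $\rho,k,\mC,\bB$ be analytic. Then
$\Tex\mapsto(F(D),F'(D))$ is analytic from $\mathcal T$ to $\mR\times\Theta'$.
In particular, let $\Tex=\phi_0+\sum_{i\ge1}y_i\phi_i$ with $|y_i|\le1/2$ and
$\sum_i\|\phi_i\|_{\mathcal T}<\infty$. Then there is a constant $C$ such that,
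for all $y$ and all finitely supported multi-indices $\boldsymbol\nu$,
\[
|\partial_y^{\boldsymbol\nu}F(D)|+\|\partial_y^{\boldsymbol\nu}F'(D)\|_{\Theta'}
\le C^{|\boldsymbol\nu|+1}\,|\boldsymbol\nu|!\,\prod_{i\ge1}\|\phi_i\|_{\mathcal T}^{\nu_i}.
\]
\end{proposition}

\begin{proof}
Step 3 in the proof of Lemma~\ref{lem:temp} represents $\hT$ locally as an
analytic function of $\pi$. Step 4 of that proof,
\eqref{eq:transported_elast}, and \eqref{eq:functional} involve only analytic
operations. Hence, for small $\bth$ and for $\Tex$ near any given element of
$\mathcal T$, we have $F(D_\bth)=\mathcal F(\pi(\bth))$ with an analytic function
$\mathcal F$. Thus $F(D)=\mathcal F(\pi(0))$ and
$F'(D)=\mathcal F'(\pi(0))\pi'(0)$, where
\[
\pi'(0)\bth=(\nabla\bth,\ \dv_\tau\bth,\ \nabla Q\cdot\bth,\
\nabla\Tex\cdot\bth,\ \nabla\bff\,\bth).
\]
Both $\pi(0)$ and $\pi'(0)$ are continuous affine functions of
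$\Tex\in\mathcal T$, which proves analyticity. The parametrized temperatures
form a compact subset of $\mathcal T$. On this set, Cauchy's estimates bound the
$n$-th Fr\'echet derivative by $C^{n+1}n!$. Evaluating it in the directions
$\phi_i$ gives the stated estimate.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Shape derivatives for thermoelasticity with temperature-dependent material
parameters exist on Lipschitz domains in every dimension, without any assumption
on the regularity of the state. For the compliance and the von Mises functional,
$m$ derivatives require only that the heat capacity and the conductivity are of
class $C^{m-1,\eta}$. In particular, piecewise linear interpolation of thermal
data is compatible with gradient methods, and cubic splines provide the shape
Hessian. A heat capacity of class $W^{m-1,\infty}$ does not suffice for $m$
derivatives. We have not decided the borderline class $C^{m-1}$, nor whether the
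additional smoothness that we assume for functionals containing $\nabla T$ is
necessary.

\end{document}
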